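\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}

\title{Escape Zones and Global Minimizers of Polynomials:\\
the Convexifying Kernels That Never Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q.~Wang showed that the backward flow of heat convexification reaches the
global minimizer of a univariate polynomial if and only if this minimizer lies
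in an implicitly defined escape zone. We determine, for all convexifying
kernels and all even degrees $n\ge4$, exactly when this condition can be
dropped. It holds for every polynomial of degree $n$ if and only if the moments
of the kernel up to order $n-1$ are those of a uniform distribution. In that
case the escape zone is, up to finitely many points, the set where the
polynomial touches its convex envelope. For any other kernel, almost every
nonconvex polynomial becomes a stable counterexample after a change of its
linear coefficient. Thus heat evolution always succeeds for quartics and in no
higher degree, while a fixed combination of $n/2$ heat evolutions always
succeeds in degree $n$. Steklov's kernel is the only probability kernel that
succeeds in all degrees. From degree six on, the curve has to be followed
through its turning points. In two or more variables, every convexifying
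homotopy that is linear in the objective fails on an open set, already for
quartics.
\end{abstract}

\noindent\textbf{Keywords} polynomial optimization $\cdot$ escape zone $\cdot$
heat equation $\cdot$ Steklov regularization $\cdot$ mountain climbing theorem
$\cdot$ Maxwell set

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 65H20
$\cdot$ 35K05

\section{Background and Motivations}

One way to minimize a nonconvex polynomial $p$ is to deform it into a convex
function and then track the minimizer while the deformation is undone. In 1989,
Piela, Kostrowicki and Scheraga \cite{PKS} proposed the heat equation as the
deformation. In 2014, Zhu, Zhao and Liu \cite{ZZL} used the quadratic
regularization $p+\frac s2|x|^2$, and in 2015 Ar{\i}kan, Burachik and Kaya
\cite{ABK1} found a quartic on which that method fails. The same authors
\cite{ABK} then turned to the Steklov regularization
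\begin{equation}\label{steklov}
\mu(x,s)=\frac1{2s}\int_{x-s}^{x+s}p(z)\,dz .
\end{equation}
They proved that its trajectory finds the global minimizer of a univariate
quartic, and they observed occasional failures in higher degrees. Burachik and
Kaya \cite{BK} extended the method to multivariate quartics and gave a
counterexample in two variables. For general objectives there are bounds on the
endpoint of Gaussian continuation \cite{MF}, convergence theorems under
structural assumptions on the smoothed functions \cite{HLS}, and results on
minimizing branches at small scales \cite{Jo}.

In 2023, Wang \cite{W} studied the heat evolution $p(x,t)=(p*g_t)(x)$, where
$g_t$ is the Gaussian density of variance $t$. His tool was the equation of
Yuille and Poggio \cite{YP},
\begin{equation}\label{YP}
\frac{dx}{dt}=-\frac{\partial_x^3p(x,t)}{2\,\partial_x^2p(x,t)} .
\end{equation}
A point is in the \emph{escape zone} when the solution issuing from it meets no
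other solution, and in the \emph{confinement zone} otherwise. The main theorem
of \cite{W} says that the backward flow reaches the global minimizer $x^*$ if
and only if $x^*$ is in the escape zone. The zone is computed there in closed
form for quartics and numerically for a sextic.

This criterion involves an unknown point and an implicitly defined set. So it
does not tell us whether some other kernel would always work, nor which
property of the Gaussian separates degree four from degree six. We answer both
questions. Our main result, Theorem~\ref{main}, shows that a convexifying
kernel $\nu$ places the global minimizers of \emph{all} polynomials of degree
$n$ in the escape zone if and only if, for some $\alpha<\beta$,
\begin{equation}\label{flat}
\int z^k\,d\nu(z)=\frac1{\beta-\alpha}\int_\alpha^\beta z^k\,dz
\qquad(k=0,1,\dots,n-1).
\end{equation}
For these kernels the theorem also gives the escape zone explicitly. This takes
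the unconditional guarantees of \cite{ABK,W} from degree four to every even
degree. Theorem~\ref{flow} gives the corresponding differential flow.
Theorems~\ref{turn} and~\ref{multi} show that the result can be extended
neither to flows that are monotone in the scale nor to several variables.

Two classical ideas are used. The sufficiency of \eqref{flat} comes from
recognizing the critical points of \eqref{steklov} as the positions of two
climbers who stay at equal height. Its proof is a version of the mountain
climbing theorem of Homma \cite{Ho} and Whittaker \cite{Wh}; see also
\cite{GPY}. The necessity uses the parametrized Sard theorem, as in the
homotopy methods of Chow, Mallet-Paret and Yorke \cite{CMY}. We apply it inside
the hypersurface of polynomials with two global minimizers.

Table~\ref{notation} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
\hline
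Notation & Meaning & Introduced in\\
\hline
$\cP$, $\cU$ & polynomials of degree $\le n$; the objectives & Section~\ref{sec:kernel}\\
$F_p(x,s)$ & gradient of the evolved polynomial & Definition~\ref{hom}\\
$Z_p$, $\Gamma_p$ & fingerprint; its unbounded component & Section~\ref{sec:fp}\\
$A(p)$, $\cF$ & endpoints of $\Gamma_p$; failure set & Section~\ref{sec:fp}\\
$E_\nu(p)$, $C(p)$ & escape zone; contact set & Section~\ref{sec:zone}\\
$\cM$ & Maxwell set & Section~\ref{sec:max}\\
\hline
\end{tabular}
\caption{Notation.}\label{notation}
\end{table}

\section{Kernel evolution and convexification of polynomials}

\subsection{Evolution by a general kernel}\label{sec:kernel}

Throughout, $n\ge4$ is even and $\cP$ is the space of real polynomials of
degree at most $n$ on $\R^d$. Write $\hat p$ for the homogeneous part of degree
$n$ of $p$. The objectives form the open set
\[
\cU=\{p\in\cP:\ \nabla^2\hat p(x)\text{ is positive definite for all }x\ne0\}.
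\]
By Euler's identity, $\hat p(x)>0$ for $p\in\cU$ and $x\neq0$. In the main case
$d=1$, the set $\cU$ consists of all polynomials of degree $n$ with positive
leading coefficient.

\begin{definition}
A \emph{kernel} is a signed Borel measure $\nu$ on $\R^d$ of total mass $1$
with $\int(1+|z|^n)\,d|\nu|<\infty$. It is \emph{admissible} if it is a
probability measure other than a point mass, or if $d=1$ and
\begin{equation}\label{adm}
\int(x+z)^{n-2}\,d\nu(z)>0\qquad\text{for all }x\in\R .
\end{equation}
A kernel on $\R$ is \emph{flat} (in degree $n$) if it satisfies \eqref{flat}
for some $\alpha<\beta$.
\end{definition}

Flat kernels satisfy \eqref{adm}, so they are admissible. The evolution of $p$
by $\nu$ is
\[
p_\nu(x,s)=\int p(x+sz)\,d\nu(z),\qquad s\ge0 .
\]
It is a polynomial in $(x,s)$. The standard Gaussian gives the heat evolution
at time $t=s^2$, and the uniform distribution on $[-1,1]$ gives
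\eqref{steklov}.

\subsection{Linear homotopies}

Our negative results need only the following properties of an evolution.

\begin{definition}\label{hom}
A \emph{linear homotopy} is a family of maps
\[
F_p(x,s)=\Lambda(x,s)p+r(x,s)\in\R^d,\qquad (x,s)\in\R^d\times[0,\infty),
\]
where $\Lambda(x,s):\cP\to\R^d$ is linear, $\Lambda$ and $r$ are smooth in
$(x,s)$, and the following hold.
\begin{itemize}
\item[(H1)] $F_p(x,0)=\nabla p(x)$ for all $p\in\cP$.
\item[(H2)] $\Lambda(x,s)h=\nabla h$ for every affine function $h$.
\item[(H3)] Each point of $\cU$ has a neighborhood $V$, a number $S>0$ and a
compact set $K$ such that, for $p\in V$, all zeros of $F_p$ with $s\le S$ lie
in $K$, and for each $s\ge S$ the map $F_p(\cdot,s)$ has exactly one zero, at
which $D_xF_p$ is invertible.
\end{itemize}
\end{definition}

\begin{lemma}[Convexification]\label{convex}
If $\nu$ is admissible and $p\in\cU$, then $p_\nu(\cdot,s)$ is strictly convex
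for large $s$. Moreover, $F_p=\nabla_xp_\nu$ is a linear homotopy.
\end{lemma}

\begin{proof}
Properties (H1) and (H2) hold because $\nu$ has mass $1$. The matrix
\[
Q_p(x,s)=\int\nabla^2\hat p(x+sz)\,d\nu(z)
\]
is homogeneous of degree $n-2$ in $(x,s)$. It is positive definite when $s\ge0$
and $(x,s)\ne(0,0)$. For $s=0$ this is the definition of $\cU$. For $s>0$ it
follows from \eqref{adm}, or from the fact that $x+sz\ne0$ with positive
probability.

The entries of $\nabla_x^2p_\nu-Q_p$ have degree at most $n-3$. Hence
$\nabla_x^2p_\nu$ is positive definite for all $x$ and all $s\ge S$, where $S$
can be chosen locally uniformly in $p$. Since $p_\nu(\cdot,s)$ has leading form
$\hat p$, it is coercive. So for $s\ge S$ it has exactly one critical point,
which is nondegenerate. Finally,
$x\cdot F_p(x,s)=n\hat p(x)+O(|x|^{n-1})$ as $|x|\to\infty$, uniformly for
$s\le S$ and locally uniformly in $p$. This gives $K$.
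\end{proof}

The quadratic regularization $F_p=\nabla p+sx$ of \cite{ZZL} is also a linear
homotopy, since $\nabla^2p$ is bounded below, locally uniformly in $p\in\cU$.

\section{Global minimizer and the escape zone}

\subsection{Fingerprints and their endpoints}\label{sec:fp}

Fix a linear homotopy and $p\in\cU$. The \emph{fingerprint} of $p$ is
\[
Z_p=\{(x,s):\ s\ge0,\ F_p(x,s)=0\};
\]
for the heat evolution this is the set $\mathcal{FP}_1$ of \cite{W}. By (H3)
and the implicit function theorem, $Z_p\cap\{s\ge S\}$ is the graph of a smooth
function of $s$, and $Z_p\cap\{s\le S\}$ is compact. So $Z_p$ has exactly one
unbounded connected component, which we call $\Gamma_p$. Put
\[
A(p)=\{y:\ (y,0)\in\Gamma_p\}.
\]
A method that follows zeros of $F_p$ continuously from a large scale can only
end in $A(p)$. The \emph{failure set} $\cF$ consists of those $p\in\cU$ whose
global minimizer is unique and does not belong to $A(p)$.

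We call $p$ \emph{regular} if its critical points are nondegenerate and
$D_{(x,s)}F_p$ has rank $d$ at each point of $Z_p$ with $s>0$.

\begin{lemma}\label{arc}
If $p$ is regular, then $A(p)$ is a single point $y$, and $\Gamma_p$ is a
smooth curve homeomorphic to $[0,\infty)$ with endpoint $(y,0)$. Every other
component of $Z_p$ that meets $s=0$ is a compact arc with both ends on $s=0$.
\end{lemma}

\begin{proof}
Zero is a regular value of $F_p$ on $\R^d\times[0,S]$ and on its boundary.
Hence $Z_p\cap\{s\le S\}$ is a compact one-dimensional manifold whose boundary
is its intersection with $\{s=0\}\cup\{s=S\}$. Its components are circles and
arcs \cite[\S2 and Appendix]{Mi}. There is only one point with $s=S$. The arc
starting there therefore ends on $s=0$, and all other arcs have both ends on
$s=0$.
\end{proof}

\begin{lemma}\label{closed}
If $p_k\to p$ in $\cU$, $y_k\in A(p_k)$ and $y_k\to y$, then $y\in A(p)$.
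\end{lemma}

\begin{proof}
Take $V,S,K$ for $p$ as in (H3), and assume $p_k\in V$. Collapsing the graph
over $s\ge S$ to its initial point retracts $\Gamma_{p_k}$ onto
$\Gamma_{p_k}\cap\{s\le S\}$. The latter is therefore a compact connected
subset of $K$ that contains $(y_k,0)$ and meets $s=S$. A subsequence of these
sets converges in the Hausdorff metric, and the limit is again compact and
connected. It lies in $Z_p$, contains $(y,0)$ and meets $s=S$. Hence it lies in
$\Gamma_p$.
\end{proof}

\subsection{Escape zone and contact set}\label{sec:zone}

Let $d=1$, let $\nu$ be admissible, and let $F_p=\partial_xp_\nu$. Then
$F_{p-cx}=F_p-c$. The polynomials $F_p$ and $p'$ have finitely many critical
values, since these values form a semialgebraic null subset of $\R$. Therefore
\begin{equation}\label{tilt}
p-cx\ \text{ is regular for all but finitely many }c\in\R .
\end{equation}

\begin{definition}
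The \emph{escape zone} of $p$ is
\[
E_\nu(p)=\{y\in\R:\ y\in A(p-p'(y)x)\}.
\]
In other words, $y$ escapes if the component of $(y,0)$ in its level set of
$F_p$ is unbounded. The complement is the \emph{confinement zone}.
\end{definition}

A global minimizer $x^*$ has $p'(x^*)=0$. So it lies in $A(p)$ exactly when it
lies in $E_\nu(p)$, which is Wang's criterion for a general kernel. We first
check that, for the Gaussian, our zone and his differ in at most finitely many
points. The reason is the principle of \cite{YP} that heat evolution creates no
zeros.

\begin{proposition}\label{agree}
Let $\nu$ be the standard Gaussian and suppose that $p-p'(y)x$ is regular. If
$y\in E_\nu(p)$, the solution of \eqref{YP} with $x(0)=y$ exists for all
$t\ge0$ and meets no solution with another initial value. Otherwise it ends at
a finite time, where it meets such a solution.
\end{proposition}

\begin{proof}
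Let $u(x,t)=\partial_xp(x,t)-p'(y)$. Then $u_{xx}=2u_t$, and \eqref{YP} reads
$dx/dt=-u_t/u_x$, so $u$ is constant along its solutions. Parametrize the
component of $(y,0)$ in $\{u=0,\ t\ge0\}$ by $\dot x=u_t$, $\dot t=-u_x$. Where
$\dot t=0$, regularity gives $u_t\ne0$, and so
\[
\ddot t=-u_{xx}u_t=-2u_t^2<0 .
\]
Thus every critical point of $t$ along the curve is a strict local maximum. Now
use Lemma~\ref{arc}. On the unbounded component $t$ runs from $0$ to $\infty$,
so it has no critical point, and the whole component is one solution of
\eqref{YP}. On a compact arc $t$ has exactly one critical point, where the
solutions from the two ends meet.
\end{proof}

The \emph{contact set} of $p$ is
\[
C(p)=\{y:\ p(x)\ge p(y)+p'(y)(x-y)\text{ for all }x\}.
\]
It is the set where $p$ equals its convex envelope, and it does not involve the
kernel. We can now state the main theorem.

\begin{theorem}\label{main}
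Let $n\ge4$ be even and let $\nu$ be an admissible kernel on $\R$.
\begin{enumerate}
\item[(a)] Suppose that $\nu$ is flat. Then for every $p\in\cU$, every global
minimizer of $p$ lies in $E_\nu(p)$. If the global minimizer $x^*$ is unique,
then $A(p)=\{x^*\}$. Moreover,
\[
C(p)\subset E_\nu(p)\qquad\text{and}\qquad E_\nu(p)\setminus C(p)\ \text{is finite}.
\]
\item[(b)] Suppose that $\nu$ is not flat. Then for Lebesgue almost every
nonconvex $p\in\cU$ there is a nonempty open interval $J$ such that $p-cx$ lies
in the interior of $\cF$ for all $c\in J$. For these $p$, the set
$C(p)\setminus E_\nu(p)$ contains a nonempty open interval.
\end{enumerate}
In particular, the escape zone contains the global minimizers of every
$p\in\cU$ if and only if \eqref{flat} holds.
\end{theorem}

\subsection{Flat kernels}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Since $p'$ has degree $n-1$, condition \eqref{flat} gives
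\begin{equation}\label{shear}
\partial_xp_\nu(x,s)
=\mu_x\Bigl(x+\frac{\alpha+\beta}2\,s,\ \frac{\beta-\alpha}2\,s\Bigr).
\end{equation}
This change of variables is a linear bijection of the half-plane $s\ge0$ that
fixes its boundary pointwise. We may therefore assume that
\begin{equation}\label{chord}
F_p(x,s)=\frac12\int_{-1}^1p'(x+sz)\,dz=\frac{p(x+s)-p(x-s)}{2s}.
\end{equation}

First let $x^*$ be the unique global minimizer, and consider the wedge
\[
W=\{(x,s):\ |x-x^*|\le s\}.
\]
For $s>0$ we have $p(x^*\pm2s)>p(x^*)$, that is,
\begin{equation}\label{barrier}
F_p(x^*-s,s)<0<F_p(x^*+s,s).
\end{equation}
The set $Z_p\cap W$ is closed in $Z_p$, and we claim that it is also open in
$Z_p$. By \eqref{barrier}, its points with $s>0$ are interior to $W$. To treat
the apex $(x^*,0)$, choose $\eta>0$ with $p'(z)\ne0$ for $0<|z-x^*|<2\eta$. If
$s<|x-x^*|<\eta$, then $p'$ has no zero in $[x-s,x+s]$, so $F_p(x,s)\ne0$.
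This proves the claim.

By \eqref{barrier} again, $W$ contains a zero of $F_p(\cdot,s)$ for each $s>0$.
For large $s$ this zero is on $\Gamma_p$. As $\Gamma_p$ is connected,
\begin{equation}\label{wedge}
\Gamma_p\subset W,
\end{equation}
and hence $A(p)\subset\{x^*\}$. By \eqref{tilt} there are $c_k\to0$ with
$p-c_kx$ regular. The endpoints given by Lemma~\ref{arc} are bounded by (H3),
so Lemma~\ref{closed} shows that $A(p)\ne\emptyset$. Thus $A(p)=\{x^*\}$.

Now let $x^*$ be any global minimizer of any $p\in\cU$. For $\varepsilon>0$ it
is the unique global minimizer of $p+\varepsilon(x-x^*)^2$. Letting
$\varepsilon\to0$ in Lemma~\ref{closed} gives $x^*\in A(p)$.

Finally, $y\in C(p)$ means that $y$ is a global minimizer of $q=p-p'(y)x$. So
$C(p)\subset E_\nu(p)$. Conversely, let $y\in E_\nu(p)$ and suppose that $q$ is
regular. Then $A(q)=\{y\}$, and $A(q)$ contains the global minimizers of $q$,
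so $y\in C(p)$. By \eqref{tilt}, $q$ is regular for all but finitely many $y$.
\end{proof}

\subsection{The obstruction on the Maxwell set}\label{sec:max}

In this subsection we first allow any dimension $d$ and any linear homotopy.
When $p$ crosses a tie between two minima, its global minimizer jumps. By
Lemmas~\ref{arc} and~\ref{closed}, the endpoint of $\Gamma_p$ cannot jump at a
regular $p$. We show that almost every tie is regular unless the homotopy
computes differences of values of $p$, in the following sense.

\begin{definition}
A pair $(a,b)$ of distinct points of $\R^d$ is \emph{represented} if, for some
$(x,s)$ with $s\ge0$,
\begin{equation}\label{rep}
(b-a)\cdot\Lambda(x,s)h=h(b)-h(a)\qquad\text{for all }h\in\cP .
\end{equation}
\end{definition}

The \emph{Maxwell set} $\cM$ consists of those $p\in\cU$ that have exactly two
global minimizers, both nondegenerate.

\begin{proposition}\label{obstruction}
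The set $\cM$ is a smooth hypersurface of $\cP$. Suppose that the represented
pairs form a null subset of $\R^{2d}$. Then for almost every $p\in\cM$ the two
global minimizers can be labeled $a,b$ so that
\[
p-\varepsilon\,(b-a)\cdot x\in\operatorname{int}\cF
\qquad\text{for all sufficiently small }\varepsilon>0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: local structure of $\cM$.}
Let $p_0\in\cM$. By the implicit function theorem its two minimizers continue
to smooth functions $a(p),b(p)$ on a neighborhood $V$ of $p_0$. They are
nondegenerate local minimizers of $p$, and the only critical points of $p$ near
$a(p_0)$ and $b(p_0)$. The global minimizers of $p$ stay bounded as $p\to p_0$,
so they accumulate only at $a(p_0)$ and $b(p_0)$. After shrinking $V$, every
global minimizer of $p\in V$ is therefore $a(p)$ or $b(p)$. Put
\[
g(p)=p(b(p))-p(a(p)).
\]
Since $a(p)$ and $b(p)$ are critical points,
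\begin{equation}\label{dg}
dg_p(h)=h(b(p))-h(a(p)),
\end{equation}
which is a nonzero functional. So $\cM_V:=\cM\cap V=g^{-1}(0)$ is a smooth
hypersurface with tangent spaces $T_p=\ker dg_p$. Countably many such sets
cover $\cM$, so it is enough to work in one of them.

\emph{Step 2: for almost every $p\in\cM_V$, the pair $(a(p),b(p))$ is not
represented.}
Write $a=a(p)$ and $b=b(p)$. The differential of $p\mapsto(a(p),b(p))$ is
\[
h\mapsto-\bigl(\nabla^2p(a)^{-1}\nabla h(a),\ \nabla^2p(b)^{-1}\nabla h(b)\bigr).
\]
For $w,w'\in\R^d$, the cubic
$h=|x-b|^2\,w\cdot(x-a)+|x-a|^2\,w'\cdot(x-b)$ belongs to $T_p$. It has
$\nabla h(a)=|a-b|^2w$ and $\nabla h(b)=|a-b|^2w'$. Hence the map is a
submersion from $\cM_V$ to $\R^{2d}$, and the preimage of a null set is null.

\emph{Step 3: if $(a(p),b(p))$ is not represented, then
$\Lambda(x,s)T_p=\R^d$ for all $(x,s)$.}
Otherwise there are $(x,s)$ and $v\ne0$ such that $v\cdot\Lambda(x,s)$ vanishes
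on $T_p$. By \eqref{dg} there is $\lambda\in\R$ with
$v\cdot\Lambda(x,s)h=\lambda\,(h(b)-h(a))$ for all $h\in\cP$. Taking $h$ linear
and using (H2), we find $v=\lambda(b-a)$. Thus $\lambda\ne0$, and \eqref{rep}
holds, a contradiction.

\emph{Step 4: almost every $p\in\cM_V$ is regular.}
Let $O$ be the open subset of $\cM_V\times\R^d\times(0,\infty)$ on which
$\Lambda(x,s)T_p=\R^d$. The map $(p,x,s)\mapsto F_p(x,s)$ is a submersion on
$O$, so its zero set $N\subset O$ is a manifold. By Sard's theorem, almost
every $p$ is a regular value of the projection $N\to\cM_V$. Take such a $p$ and
a point $(p,x,s)\in N$. For each $h\in T_p$ there is $w\in\R^{d+1}$ with
\[
\Lambda(x,s)h+D_{(x,s)}F_p(x,s)\,w=0 .
\]
Hence $D_{(x,s)}F_p(x,s)$ is onto. By Steps 2 and 3, for almost every $p$ this
covers all zeros of $F_p$ with $s>0$. The same argument applies to
$(p,x)\mapsto F_p(x,0)=\nabla p(x)$ on the open subset of $\cM_V\times\R^d$
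where $\Lambda(x,0)T_p=\R^d$. It shows that almost every $p\in\cM_V$ has only
nondegenerate critical points.

\emph{Step 5: conclusion.}
Let $p\in\cM_V$ be regular. By Lemma~\ref{arc}, $A(p)$ is a single point. We
can therefore choose the labels so that $b(p)\notin A(p)$. By
Lemma~\ref{closed}, $b(q)\notin A(q)$ for all $q$ in an open neighborhood
$V'\subset V$ of $p$. If $g(q)<0$, then $b(q)$ is the unique global minimizer
of $q$. So the open set $V'\cap\{g<0\}$ is contained in $\cF$. By \eqref{dg},
\[
g\bigl(p-\varepsilon(b-a)\cdot x\bigr)=-\varepsilon|b-a|^2+O(\varepsilon^2),
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
For a kernel on $\R$ and $a<b$, condition \eqref{rep} says that
\[
\int f(x+sz)\,d\nu(z)=\frac1{b-a}\int_a^bf(z)\,dz
\qquad\text{whenever }\deg f\le n-1 .
\]
The choice $f(z)=(z-x)^2$ rules out $s=0$. For $s>0$ the identity gives
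\eqref{flat} with $\alpha=(a-x)/s$ and $\beta=(b-x)/s$. Since $\nu$ is not
flat, no pair is represented. So Proposition~\ref{obstruction} applies outside
a null subset $\cM_0$ of $\cM$.

Next, for each nonconvex $p\in\cU$ there is $c_0$ such that $p-c_0x$ has at
least two global minimizers. Suppose instead that $p-cx$ has a unique global
minimizer $X(c)$ for every $c$. The function $X$ is locally bounded and has a
closed graph, so it is continuous. From $p'(X(c))=c$ we get
$X(c)\to\pm\infty$ as $c\to\pm\infty$. Hence $X$ is onto, so $C(p)=\R$ and $p$
is convex, a contradiction.

If $p-c_0x\notin\cM$, then it has a third global minimizer or a degenerate one.
In both cases $n\ge6$ and
\[
p(x)=\gamma+c_0x+(x-a)^2(x-b)^2(x-e)^2\,w(x),\qquad\deg w\le n-6,
\]
where $e$ may coincide with $a$ or $b$. The right side depends smoothly on $n$
real parameters, while $\dim\cP=n+1$. So these $p$ form a null set. The
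polynomials with $p-c_0x\in\cM_0$ also form a null set. Indeed, they lie in the
image of $\cM_0\times\R$ under the map $(q,c)\mapsto q+cx$, which is a smooth
map between the $(n+1)$-dimensional manifolds $\cM\times\R$ and $\cP$.

For every other nonconvex $p$, Proposition~\ref{obstruction} gives an interval
$J$ with endpoint $c_0$. For $c\in J$, the unique global minimizer $X(c)$ of
$p-cx$ belongs to $C(p)\setminus E_\nu(p)$. Since $X$ is continuous and
injective on $J$, its image is an open interval.
\end{proof}

\begin{remark}
For the quadratic regularization in one variable, $\Lambda(x,s)h=h'(x)$, and
again no pair is represented. The same proof shows that the failure found in
\cite{ABK1} occurs for almost every nonconvex polynomial of any even degree
$n\ge4$, after a change of its linear coefficient.
\end{remark}

\subsection{Algorithm}

The trajectories in \cite{ABK,W} use the scale as the independent variable. We
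use instead a vector field tangent to the fingerprint, as is customary in
numerical continuation \cite{AG}. By \eqref{shear} it suffices to treat
\[
F(x,s)=\frac{p(x+s)-p(x-s)}{2s}
=\sum_{k=0}^{n/2-1}\frac{p^{(2k+1)}(x)}{(2k+1)!}\,s^{2k}.
\]
A zero of $F$ with $s>0$ is singular exactly when $p'(x-s)=p'(x+s)=0$. So $p$
is regular if and only if its real critical points are nondegenerate and have
pairwise distinct values.

\begin{theorem}\label{flow}
Let $d=1$ and let $p\in\cU$ be regular for this $F$. Let $R>0$ bound the moduli
of the complex zeros of $p'$, and put $S=4R$. Then $\mu(\cdot,S)$ is strictly
convex. If $x_0$ is its minimizer, the solution of
\begin{equation}\label{ode}
\dot x=F_s(x,s),\qquad \dot s=-F_x(x,s),\qquad (x(0),s(0))=(x_0,S),
\end{equation}
reaches $s=0$ in finite time, and it first does so at the global minimizer of
$p$. The path has length at most $(2n-3)S$.
\end{theorem}

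\begin{proof}
Let $s\ge S$, $a=x-s$ and $b=x+s$, so that $F_x=(p'(b)-p'(a))/(2s)$. Either
$b\ge4R$ or $a\le-4R$, and by reflection we assume the former. Let $L$ be the
leading coefficient of $p'$. Then $p'(b)\ge L(3R)^{n-1}$, whereas
$p'\le L(2R)^{n-1}$ on $(-\infty,R]$. On $[R,\infty)$ the function $p'$ is
strictly increasing by the Gauss--Lucas theorem. Hence $F_x>0$ for $s\ge S$.

By Lemma~\ref{arc} and Theorem~\ref{main}(a), $\Gamma_p\cap\{s\le S\}$ is a
compact arc from $(x_0,S)$ to $(x^*,0)$, where $x^*$ is the global minimizer.
The field in \eqref{ode} is tangent to this arc, does not vanish on it, and
points into it at $(x_0,S)$. So the solution traverses the arc in finite time.

The total variation of a coordinate along the arc is the integral of the number
of times that the coordinate takes each value. A horizontal line contains at
most $n-1$ zeros of $F$, so the variation of $s$ is at most $(n-1)S$. If
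$p'(x)\ne0$, then $F(x,\cdot)$ is a nonzero even polynomial of degree at most
$n-2$, and it has at most $(n-2)/2$ positive zeros. By \eqref{wedge}, $x$ stays
in an interval of length $2S$, so its variation is at most $(n-2)S$. The length
is at most the sum of the two variations.
\end{proof}

\begin{remark}
For arbitrary $p\in\cU$, the theorem applies to $p-cx$ for all small $c>0$, by
\eqref{tilt}. Its output $y_c$ stays bounded and satisfies
$0\le p(y_c)-\min p\le c\,(y_c-x^*)$ for every global minimizer $x^*$ of $p$.
Hence $y_c$ tends to the largest global minimizer as $c\downarrow0$.
\end{remark}

\section{Case study of quartic polynomials}

\begin{corollary}\label{quartic}
Let $n=4$ and let $\nu$ be an admissible probability kernel on $\R$. The escape
zone contains the global minimizers of every $p\in\cU$ if and only if the third
central moment of $\nu$ is zero.
\end{corollary}

\begin{proof}
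Exactly one uniform distribution has the mean and variance of $\nu$, and its
third central moment is zero. Apply Theorem~\ref{main}.
\end{proof}

So the success of the Steklov kernel in \cite{ABK} and of the Gaussian in
\cite{W} has one cause: neither kernel is skewed. For
$p=x^4+ax^3+bx^2+cx$ with $t^*=a^2/16-b/6>0$, the polynomial $p$ differs from
$\bigl((x+a/4)^2-3t^*\bigr)^2$ by an affine function. Therefore
\[
\R\setminus C(p)=\Bigl(-\frac a4-\sqrt{3t^*},\ -\frac a4+\sqrt{3t^*}\Bigr).
\]
Up to finitely many points this is the confinement zone found in \cite{W}. By
Theorem~\ref{main}(a), it is the same for every kernel that is flat in degree
four.

\section{Case study of sixth and higher degree polynomials}

\subsection{Heat evolution and its correction}

\begin{corollary}\label{kernels}
Let $d=1$.
\begin{enumerate}
\item[(i)] For the heat evolution, Theorem~\ref{main}(b) applies in every even
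degree $n\ge6$.
\item[(ii)] Let $w_0,\dots,w_{n/2-1}$ solve the Vandermonde system
\[
\sum_{j=0}^{n/2-1}w_j\,j^k=\frac{5^k}{(2k+1)!!}\qquad(k=0,\dots,n/2-1),
\]
with $0^0=1$. Then Theorem~\ref{main}(a) applies to the evolution
$\sum_jw_j\,p(x,jt)$. For sextics this evolution is
\[
\tfrac53\,p(x,t)-\tfrac23\,p(x).
\]
\item[(iii)] The least number of atoms of a finitely supported flat kernel is
$n/2$.
\item[(iv)] A probability kernel with finite moments of all orders is flat in
every even degree if and only if it is uniform on an interval.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The fourth central moment divided by the squared variance equals $3$ for a
Gaussian and $9/5$ for a uniform distribution.

(ii) With $t=s^2$, the kernel is $\sum_jw_jN(0,j)$, where $N(0,0)=\delta_0$.
Its odd moments vanish. For $k<n/2$, its moment of order $2k$ is
$(2k-1)!!\sum_jw_jj^k=5^k/(2k+1)$. So \eqref{flat} holds with
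$\beta=-\alpha=\sqrt5$. For $n=6$ the solution is
$(w_0,w_1,w_2)=(-2/3,\,5/3,\,0)$.

(iii) The normalized Gauss--Legendre rule with $n/2$ nodes is exact up to
degree $n-1$. If a kernel has atoms $z_1,\dots,z_k$ with $k<n/2$, then
$\prod_i(z-z_i)^2$ has degree at most $n-2$ and integral zero. This contradicts
\eqref{flat}.

(iv) The first two moments determine $\alpha$ and $\beta$, and a compactly
supported probability measure is determined by its moments.
\end{proof}

\begin{example}
Let $p=x^6-3x^4+2x^2=x^2(x^2-1)(x^2-2)$. Its heat evolution satisfies
$\partial_xp(0,t)=0$ and
\[
\partial_x^2p(0,t)=2\,(45t^2-18t+2)>0\qquad\text{for all }t .
\]
So $\Gamma_p$ is the ray $x=0$, and the backward heat flow ends at the highest
of the three local minima. By Lemma~\ref{closed}, it misses the global
minimizers of all nearby sextics as well. By Corollary~\ref{kernels}(ii), the
unbounded component for $\frac53p(x,t)-\frac23p(x)$ contains all of them.
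\end{example}

\subsection{Turning points}

For quartics the scale decreases monotonically along the path \cite{ABK,W}.
From degree six on, no kernel allows this for all polynomials.

\begin{theorem}\label{turn}
Let $d=1$, let $n\ge6$ be even, and let $\nu$ be any admissible kernel. There
is a nonempty open set of $p\in\cU$, each with a unique global minimizer $x^*$,
for which no continuous function $x:[0,\infty)\to\R$ satisfies $x(0)=x^*$ and
$F_p(x(s),s)=0$ for all $s$.
\end{theorem}

\begin{proof}
If $\nu$ is not flat, take the interior of $\cF$. If $\nu$ is flat, then by
\eqref{shear} we may assume \eqref{chord}.

Consider the $p\in\cU$ that have exactly five real critical points
$y_1<\dots<y_5$, all nondegenerate, whose values $v_i=p(y_i)$ satisfy
\begin{equation}\label{order}
v_3<v_5<v_1<v_2<v_4 .
\end{equation}
They form an open set, and we check that it is not empty. The sextic
$x^6-\frac92x^4+6x^2$ has the critical points $-\sqrt2,-1,0,1,\sqrt2$. After
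adding $\varepsilon(3x-2x^3)$, its critical values are, up to
$O(\varepsilon^2)$,
\[
2+\sqrt2\,\varepsilon,\qquad \tfrac52-\varepsilon,\qquad 0,\qquad
\tfrac52+\varepsilon,\qquad 2-\sqrt2\,\varepsilon .
\]
So \eqref{order} holds for small $\varepsilon>0$. If $n>6$, add $\delta x^n$
with $\delta>0$ small. This is a small $C^2$ perturbation on $[-2,2]$. Outside
that interval the derivatives of both summands have the sign of $x$, so no new
critical point appears.

Such a $p$ is regular, and $x^*=y_3$. Let $I_0,\dots,I_5$ be its closed
intervals of monotonicity, from left to right. We move a pair $a<b$ with
$p(a)=p(b)=v$ continuously through five stages:
\[
\begin{array}{c|ccccc}
a\in & I_0&I_1&I_2&I_2&I_1\\
b\in & I_5&I_5&I_5&I_4&I_4\\
v & \infty\to v_1& v_1\to v_2& v_2\to v_5& v_5\to v_2& v_2\to v_1
\end{array}
\]
Each stage is possible by \eqref{order}. The points
$(x,s)=(\frac{a+b}2,\frac{b-a}2)$ trace an unbounded path in $Z_p$, which
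therefore lies in $\Gamma_p$. Inside the last stage $p'(a)>0>p'(b)$, so
$\partial_xF_p<0$ there. For large $s$ we have $\partial_xF_p>0$. Since the
field in \eqref{ode} parametrizes $\Gamma_p$, the coordinate $s$ is not
monotone on $\Gamma_p$.

Suppose that a function $x(s)$ as in the statement existed. Its graph would be
a connected unbounded subset of $\Gamma_p$ containing the endpoint. By
Lemma~\ref{arc} it would be all of $\Gamma_p$. Then $s$ would be injective on
$\Gamma_p$, hence monotone, a contradiction.
\end{proof}

The Gaussian and Steklov methods thus fail for different reasons. The Gaussian
curve of a regular polynomial never turns, but it can lead to the wrong
minimizer. The Steklov curve always leads to the right one, but an equation
parametrized by the scale cannot pass its turning points. The flow \eqref{ode}
does pass them.

\section{Case study of multivariate polynomials}

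The counterexample of \cite{BK} concerns the uniform kernel on a square. We
show that no other kernel, and no other linear homotopy, avoids failure.

\begin{lemma}\label{null}
If $d\ge2$, the represented pairs of any linear homotopy form a null subset of
$\R^{2d}$.
\end{lemma}

\begin{proof}
Write $a=m-\rho u$ and $b=m+\rho u$ with $|u|=1$ and $\rho>0$. Then \eqref{rep}
becomes
\begin{equation}\label{rep2}
u\cdot\Lambda(x,s)h=\frac{h(m+\rho u)-h(m-\rho u)}{2\rho}
\qquad\text{for all }h\in\cP .
\end{equation}
Abbreviate $\Lambda=\Lambda(x,s)$ and put $h_{k,\xi}(z)=(\xi\cdot z)^k/k$. From
\eqref{rep2} we obtain
\begin{equation}\label{23}
u\cdot\Lambda h_{2,\xi}=(\xi\cdot u)(\xi\cdot m),\qquad
u\cdot\Lambda h_{3,\xi}
=(\xi\cdot u)\Bigl[(\xi\cdot m)^2+\frac{\rho^2}3(\xi\cdot u)^2\Bigr],
\end{equation}
and also
\begin{equation}\label{recover}
m_i=u\cdot\Lambda\Bigl[(u\cdot z)z_i-\frac{u_i}2(u\cdot z)^2\Bigr],\qquad
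\rho^2=3\bigl(u\cdot\Lambda h_{3,u}-(u\cdot m)^2\bigr).
\end{equation}

Use \eqref{recover} to define $m$ and $\rho^2$ as smooth functions of
$(x,s,u)\in\R^d\times[0,\infty)\times\mathbb S^{d-1}$. This manifold has
dimension $2d$. On its open subset $D$ where $\rho^2>0$, the map
$\Phi=(m-\rho u,\,m+\rho u)$ is smooth. The represented pairs form the set
$\Phi(\Sigma)$, where $\Sigma$ is the relatively closed subset of $D$ on which
\eqref{rep2} holds. It suffices to show that $\Sigma$ is null. By Fubini's
theorem, it is enough to show that each section
$\Sigma_{x,s}\subset\mathbb S^{d-1}$ is null.

Suppose that $\Sigma_{x,s}$ has positive measure. Fix $\eta\in\R^d$ and
$k\in\{2,3\}$, and put $\xi(u)=|u|^2\eta-(\eta\cdot u)u$, which is orthogonal
to $u$. The function $u\mapsto u\cdot\Lambda h_{k,\xi(u)}$ is a homogeneous
polynomial. By \eqref{23} it vanishes on $\Sigma_{x,s}$, so it vanishes
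identically. Hence $u\cdot\Lambda h_{k,\xi}=0$ whenever $u\perp\xi$. This means
that $\Lambda h_{k,\xi}=c_k(\xi)\,\xi$ for $\xi\ne0$, with scalars $c_k(\xi)$.
Substituting in \eqref{23}, we get
\[
c_3(\xi)-c_2(\xi)^2=\frac{\rho(x,s,u)^2}3\,(\xi\cdot u)^2
\qquad(u\in\Sigma_{x,s},\ \xi\cdot u\ne0).
\]
The left side does not depend on $u$. Since $d\ge2$, the set $\Sigma_{x,s}$
contains two nonparallel vectors $u,u'$. The quadratic forms $(\xi\cdot u)^2$
and $(\xi\cdot u')^2$ are then proportional on a dense set of $\xi$, and hence
everywhere. This is impossible.
\end{proof}

\begin{theorem}\label{multi}
Let $d\ge2$ and let $n\ge4$ be even. For every linear homotopy, the failure set
$\cF$ has nonempty interior. In fact, every $p\in\cU$ with more than one global
minimizer lies in the closure of $\operatorname{int}\cF$.
\end{theorem}

\begin{proof}
By Lemma~\ref{null} and Proposition~\ref{obstruction}, the closure of
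$\operatorname{int}\cF$ contains a dense subset of $\cM$, and hence all of
$\cM$. If $a\ne b$ are global minimizers of $p\in\cU$, then
$p+\varepsilon|x-a|^2|x-b|^2\in\cM$ for all small $\varepsilon>0$. So $p$ lies
in this closure too. An example of such a polynomial is $|x|^n-x_1^2$.
\end{proof}

\section{Conclusion}

In one variable, the escape condition of \cite{W} holds for all polynomials of
degree $n$ exactly when the kernel agrees with a uniform distribution up to
order $n-1$. The escape zone is then the contact set with the convex envelope,
apart from finitely many points. The Gaussian has this property up to order
three only, and a combination of $n/2$ heat evolutions restores it in degree
$n$. From degree six on, the scale must be allowed to increase along parts of
the path. In several variables no linear homotopy always succeeds.

We have not given a closed formula for the Gaussian escape zone of an
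individual polynomial of degree six or more. Our negative results also do not
cover deformations that depend nonlinearly on $p$, such as smoothing with a
kernel chosen from the coefficients of $p$.

\end{document}
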